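\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A short proof that particle gradient descent optimizes\\ displacement convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daneshmand, Lee and Jin established convergence rates for gradient descent on finitely many particles when the objective is displacement convex. We give a short, self-contained proof of these rates. For smooth objectives, the proof consists of expanding one square and bounding the eigenvalues of one matrix. It uses neither co-coercivity nor a theorem on convexity along non-optimal couplings, and it does not track collisions. It also removes two hypotheses: the initial particles may coincide, and star displacement convex functions need no a priori bound on the iterates. The same square gives the rates for Lipschitz objectives. In one of these rates the printed constant $L$ has to be replaced by $L^2$, as we show by an example.
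\end{abstract}

\section{Introduction}

Many problems ask for the minimizer of a function $F$ of a probability measure. Examples include training wide two-layer networks~\cite{chizat} and finding the equilibrium of an interacting gas~\cite{mccann}. Particle gradient descent approaches such a problem by running gradient descent on
\begin{equation}\label{eq:program}
 \min_{w\in\R^{nd}} f(w),\qquad f(w):=F(\mu_w),\qquad \mu_w:=\frac1n\sum_{i=1}^n\delta_{w_i},
\end{equation}
where $w=(w_1,\dots,w_n)$ lists $n$ particles in $\R^d$. Throughout, $\widehat\mu=\mu_{\widehat w}$ is a fixed solution of~\eqref{eq:program}.

Daneshmand, Lee and Jin~\cite{dlj} proved that this method attains the rates of convex optimization when $F$ is displacement convex. Their main result has a smooth part and a Lipschitz part, which are Theorems~4.1 and~5.1 of the February 2023 version. We prove both, under the same numbers.

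\subsection{Main contributions}

As in~\cite{dlj}, we separate the optimization error $F(\mu_w)-F(\widehat\mu)$ from the approximation error $F(\widehat\mu)-F^*$, where $F^*$ is the infimum of $F$ over all probability measures.

\paragraph{Optimization error.}
Our contribution is a simpler proof of the smooth theorem. It rests on two observations.

First, $W_2(\mu_w,\widehat\mu)$ is the Euclidean distance from $w$ to a finite set. A gradient step of size at most $1/\ell$ cannot increase this distance, simply because the optimization error after the step is nonnegative. The displacement convex and star displacement convex cases therefore become a single case.

Second, configurations with colliding particles form a null set, so a Gaussian average does not see them. Away from collisions, small displacements are optimal transports. This bounds the Hessian of the averaged objective, and the linear rate follows.

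Table~\ref{tab:steps} lists the steps that are saved. The Lipschitz theorem follows from the same distance inequality by two standard telescoping sums.

\paragraph{Approximation error.}
For completeness, we include the sampling argument that turns these rates into the overall count of~\cite{dlj}, namely $O(1/\epsilon^2)$ particles and $O(d/\epsilon^4)$ operations.

\medskip
All proofs are in Appendix~\ref{app:proofs}. Beyond calculus and basic integration theory, the only result we quote is Rademacher's theorem, which ensures that the non-smooth algorithm is well defined.

\begin{table}[t]
\centering
\small
\begin{tabular}{|p{0.24\textwidth}|p{0.36\textwidth}|p{0.29\textwidth}|}
\hline
Part of Theorem~\ref{thm:smooth} & Route through convexity & This paper\\
\hline
(a) $\lambda$-disp.\ convex & convexity of $f$, co-coercivity, and its strongly convex refinement & one eigenvalue bound\\
\hline
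(b) $0$-disp.\ convex & convexity of $f$, co-coercivity, and a recursion for the reciprocal error & a special case of (c)\\
\hline
(c) star disp.\ convex & the same recursion, with a radius bound assumed & the same recursion, with the radius bound proved\\
\hline
\end{tabular}
\caption{\textit{Ingredients of the proofs for smooth functions.} The middle column is explained in Section~\ref{sec:related}.}
\label{tab:steps}
\end{table}

\section{Related works}\label{sec:related}

Displacement convexity is due to McCann~\cite{mccann}. The two theorems, the notion of star displacement convexity, and the idea of measuring the progress of the particles by $W_2$ come from~\cite{dlj}.

Later work showed that displacement convexity often implies convexity along all couplings. Parker~\cite{parker} proves this for differentiable functions on the Wasserstein space, and Cavagnari, Savar\'e and Sodini~\cite{css} prove it for continuous functions when $d\ge2$. Lifts to a Hilbert space are used in~\cite{xuli,nylof} to analyze optimization methods over measures. The shortest proof of Theorem~\ref{thm:smooth}(a,b) that we can assemble from the literature, for a gradient that is only Lipschitz, goes this way. One shows that $f$ is convex, derives the co-coercivity of $\nabla f$ and its strongly convex refinement, and runs the classical convergence proofs~\cite[Theorems 2.1.5, 2.1.12, 2.1.14 and 2.1.15]{nesterov}. Table~\ref{tab:steps} compares our proof with this route. The copy of~\cite{dlj} from which we worked omits the proofs, so we make no line-by-line comparison with them.

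The closest precedent for our Lemma~\ref{lem:contract} is due to Monmarch\'e~\cite[Lemma 2]{monmarche}. For $f\in C^2$, he bounds the Hessian at distinct particles by the local optimality of the identity matching, and extends the bound by continuity. We borrow the first step, which also underlies~\cite{parker,css}. A Hessian need not exist in our setting, so we replace the second step by an average. Reading a contraction rate from the eigenvalues of a Hessian is classical~\cite[Section 1.4]{polyak}.

Comparing an iterate with its nearest minimizer is familiar in Euclidean optimization. It appears in quasi-strong convexity~\cite{necoara} and in the aiming condition~\cite{liu}, where it is also combined with a bound on the gradient in terms of the error. The recursion for the reciprocal error is taken from~\cite[Theorem 2.1.14]{nesterov}. The weights in the proof of Theorem~\ref{thm:nonsmooth}(a) are those of Lacoste-Julien, Schmidt and Bach~\cite{lsb}. We claim no new technique for the Lipschitz theorem.

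\section{Displacement convex functions}

We write $\|\cdot\|$ for the Euclidean norm on $\R^{nd}$. We call $w$ \emph{distinct} if its particles are pairwise different. The remaining configurations lie in finitely many proper subspaces, so almost every $w$ is distinct.

\subsection{Optimal transport}

A permutation $\sigma$ relabels $v$ as $\sigma v=(v_{\sigma(1)},\dots,v_{\sigma(n)})$, which leaves $f(v)$ unchanged. We use the normalization of~\cite{dlj}, without a factor $1/n$:
\[
 W_2^2(\mu_w,\mu_v)=\min_\sigma\|w-\sigma v\|^2 .
\]
We say that $v$ is \emph{matched} to $w$ if the identity attains this minimum. The segment from $w$ to $v$ then represents a displacement interpolation from $\mu_w$ to $\mu_v$.

\subsection{Displacement convexity}

Let $\lambda\ge0$. A $\lambda$-displacement convex function satisfies
\[
 f\big((1-t)w+tv\big)\le(1-t)f(w)+tf(v)-\frac\lambda2t(1-t)\|w-v\|^2,\qquad 0\le t\le1,
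\]
when $v$ is matched to $w$. We need this only for distinct $w$, for which the matching is a transport map. If several matchings are optimal, we need it for only one of them. Subtracting $f(w)$, dividing by $t$ and letting $t\to0$ gives
\begin{equation}\label{eq:tangent}
 f(v)\ge f(w)+\langle\nabla f(w),v-w\rangle+\frac\lambda2\|v-w\|^2,
\end{equation}
provided that $f$ is differentiable at $w$.

\subsection{Star displacement convexity}

Let $S$ be the finite set of relabelings of $\widehat w$, and put
\[
 \Delta(w)=f(w)-F(\widehat\mu)\ge0,\qquad D(w)=W_2^2(\mu_w,\widehat\mu)=\min_{p\in S}\|w-p\|^2 .
\]
Consider the following condition at a point $w$:
\begin{equation}\label{eq:star}
 \langle\nabla f(w),w-p\rangle\ge\Delta(w)+\frac\lambda2D(w)\quad\text{for some $p\in S$ nearest to $w$.}
\end{equation}
The function $F$ is \emph{star displacement convex} if~\eqref{eq:star} holds with $\lambda=0$ at every distinct $w$ where $f$ is differentiable. By~\eqref{eq:tangent}, a $\lambda$-displacement convex function satisfies~\eqref{eq:star} at all such points. In particular, it is star displacement convex.

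The next lemma gives four of the five rates.

\begin{lemma}\label{lem:step}
Suppose that~\eqref{eq:star} holds at $w$. Let $w'=w-\gamma(\nabla f(w)+\zeta)$, where $\gamma>0$ and $\zeta$ is a bounded random vector with mean zero. Then
\[
 \E D(w')\le(1-\gamma\lambda)D(w)-2\gamma\Delta(w)+\gamma^2\big(\|\nabla f(w)\|^2+\E\|\zeta\|^2\big).
\]
\end{lemma}

For iterates $w^{(k)}$ with empirical measures $\mu_k$, we abbreviate
\[
 \Delta_k=F(\mu_k)-F(\widehat\mu),\qquad D_k=W_2^2(\mu_k,\widehat\mu),\qquad g_k=\nabla f(w^{(k)}).
\]

\section{Optimization of smooth functions}

We call $F$ \emph{$\ell$-smooth} if $\nabla f$ is $\ell$-Lipschitz. Integration along a segment then gives
\begin{equation}\label{eq:smooth}
 \big|f(v)-f(w)-\langle\nabla f(w),v-w\rangle\big|\le\frac\ell2\|v-w\|^2\qquad\text{for all }v,w.
\end{equation}
Particle gradient descent with stepsize $\gamma>0$ is the iteration $w^{(k+1)}=w^{(k)}-\gamma g_k$.

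\begin{theorem}\label{thm:smooth}
Let $F$ be $\ell$-smooth. The following hold for every initial configuration and every $k\ge0$, with $0/0$ read as $0$.
\begin{itemize}
\item[(a)] If $F$ is $\lambda$-displacement convex with $\lambda>0$, and $\gamma\le2/(\lambda+\ell)$, then
\[
 \Delta_{k+1}\le\frac\ell2(1-\gamma\lambda)^{2k+2}D_0\le\ell\Big(1-\frac{2\lambda\ell\gamma}{\ell+\lambda}\Big)^kD_0 .
\]
\item[(b)] If $F$ is $0$-displacement convex, or only star displacement convex, and $\gamma\le1/\ell$, then $\Delta_k$ and $D_k$ are nonincreasing in $k$, and
\[
 \Delta_{k+1}\le\frac{2\Delta_0D_0}{2D_0+\Delta_0\gamma k}.
\]
\item[(c)] If $F$ is star displacement convex, $\gamma\le1/\ell$ and $D_1\le r^2$, then
\[
 \Delta_{k+1}\le\frac{2\Delta_0r^2}{2r^2+\Delta_0\gamma k}.
\]
\end{itemize}
\end{theorem}

This contains Theorem~4.1 of~\cite{dlj}, with its constants and its full ranges of stepsizes. That theorem assumes distinct initial particles, and in the star case it assumes $\max_{1\le j\le k}D_j\le r^2$. By part (b), the latter bound always holds with $r^2=D_0$. A reduction to convexity cannot give this bound. For $n=d=1$, the star-convex function $f(w)=|w|(1-e^{-|w|})$ of~\cite{nesterovpolyak} is smooth but not convex.

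Parts (b) and (c) follow from Lemma~\ref{lem:step}. Part (a) follows from the next lemma, because minimizers are fixed points of a gradient step.

\begin{lemma}\label{lem:contract}
If $F$ is $\ell$-smooth and $\lambda$-displacement convex, and $0<\gamma\le2/(\lambda+\ell)$, then the map $w\mapsto w-\gamma\nabla f(w)$ is $(1-\gamma\lambda)$-Lipschitz on $\R^{nd}$.
\end{lemma}

\section{Optimization of Lipschitz functions}

For non-smooth objectives, \cite{dlj} uses the perturbed iteration
\begin{equation}\tag{PGD}\label{eq:pgd}
 w^{(k+1)}=w^{(k)}-\gamma_k(g_k+\zeta_k),\qquad \zeta_k=\frac1{\sqrt n}\big(\xi_1^{(k)},\dots,\xi_n^{(k)}\big),
\end{equation}
where the $\xi_i^{(k)}$ are independent and uniform on the unit ball of $\R^d$. The first step presupposes that $g_0$ exists. The later gradients exist almost surely, as the proof shows.

\begin{theorem}\label{thm:nonsmooth}
Let $m\ge1$, let $f$ be locally Lipschitz, and start~\eqref{eq:pgd} from distinct particles. Suppose that $\E\|g_k\|^2\le L^2$ for $0\le k\le m$, as holds when $f$ is $L$-Lipschitz.
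\begin{itemize}
\item[(a)] If $F$ is $\lambda$-displacement convex with $\lambda>0$, and $\gamma_k=2/(\lambda(k+1))$, then
\[
 \min_{1\le k\le m}\E\Delta_k\le\frac{2(L^2+1)}{\lambda(m+1)}.
\]
\item[(b)] If $F$ is star displacement convex and $\gamma_k=1/\sqrt m$ for all $k$, then
\[
 \min_{1\le k\le m}\E\Delta_k\le\frac{D_0+(1+1/m)(L^2+1)}{2\sqrt m}\le\frac{D_0+L^2+1}{\sqrt m}.
\]
\end{itemize}
\end{theorem}

We bound the gradient only along the iterates because, for $\lambda>0$, the function $f$ grows quadratically and cannot be Lipschitz on all of $\R^{nd}$.

Part (a) is the bound of~\cite{dlj}. In part (b), the bound printed there is $(D_0+L+1)/\sqrt m$. Our first inequality implies the printed bound when $L\le1$, and also when $L\le2$ and $m\ge5$. For general $L$, the printed bound is false.

\begin{proposition}\label{prop:example}
Let $n=d=1$ and $F(\mu)=L\int|x|\,d\mu(x)$, which is $L$-Lipschitz and $0$-displacement convex. Let $L\ge2m+3$, $\gamma_k=1/\sqrt m$ and $w^{(0)}=L/(2\sqrt m)$. Then, for $1\le k\le m$,
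\[
 \E\Delta_k=\frac{L^2}{2\sqrt m}>\frac{D_0+L+1}{\sqrt m}.
\]
\end{proposition}

Thus the square on $L$ is necessary. The correction does not affect the rate $O(1/\sqrt m)$.

\section{Approximation error}

For a bounded measurable positive definite kernel $K$, the maximum mean discrepancy~\cite{gretton} is defined by $\mathrm{MMD}_K^2(\mu,\nu)=\iint K\,d(\mu-\nu)\,d(\mu-\nu)$. The following sampling bound is standard.

\begin{proposition}\label{prop:approx}
Suppose that $\|K\|_\infty\le B$ and that $|F(\mu)-F(\nu)|\le C\,\mathrm{MMD}_K(\mu,\nu)$ for all probability measures $\mu,\nu$. Then $F(\widehat\mu)-F^*\le C\sqrt{B/n}$.
\end{proposition}

Together with Theorem~\ref{thm:nonsmooth}(b), this gives $\min_{1\le k\le m}\E F(\mu_k)-F^*\le\epsilon$ as soon as
\[
 n\ge4C^2B/\epsilon^2\qquad\text{and}\qquad m\ge4(D_0+L^2+1)^2/\epsilon^2 .
\]
In the accounting of~\cite{dlj}, an iteration costs $O(nd)$ and $B,C,L,D_0$ are treated as constants. The total cost is then $O(d/\epsilon^4)$.

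\section{Discussions}

Four of the five rates use displacement convexity only through~\eqref{eq:star}. Their proofs use nothing about $S$ except that it is a finite set of minimizers, so they apply equally to other finite symmetry groups.

The linear rate uses one more fact, the optimality of small displacements of distinct particles. The proof of Lemma~\ref{lem:contract} exhibits a smooth displacement convex $f$ as a limit of convex functions, in agreement with~\cite{parker,monmarche}. Such an objective has no saddle points, which explains why the initialization can be arbitrary.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{The distance inequality}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Take $p$ from~\eqref{eq:star}. Since $p\in S$ and $\E\zeta=0$,
\[
 \E D(w')\le\E\|w'-p\|^2=D(w)-2\gamma\langle\nabla f(w),w-p\rangle+\gamma^2\big(\|\nabla f(w)\|^2+\E\|\zeta\|^2\big).
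\]
Now apply~\eqref{eq:star} to the inner product.
\end{proof}

\subsection{Smooth functions}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}(b) and (c)]
Condition~\eqref{eq:star} with $\lambda=0$ holds at every $w$. Indeed, approach $w$ by distinct configurations, pass to a subsequence that uses the same $p\in S$, and take the limit.

By~\eqref{eq:smooth} and $\gamma\le1/\ell$,
\begin{equation}\label{eq:descent}
 0\le\Delta_{j+1}\le\Delta_j-\frac\gamma2\|g_j\|^2 .
\end{equation}
Hence $\gamma^2\|g_j\|^2\le2\gamma\Delta_j$, and Lemma~\ref{lem:step} with $\zeta=0$ gives $D_{j+1}\le D_j$. So the bound in (b) is the case $r^2=D_0$ of (c).

For (c), we may assume $\Delta_{k+1}>0$, so that $\Delta_0,\dots,\Delta_k$ and $r^2$ are positive too. For $1\le j\le k$, condition~\eqref{eq:star} and the Cauchy--Schwarz inequality give $\Delta_j^2\le D_j\|g_j\|^2\le r^2\|g_j\|^2$. With~\eqref{eq:descent}, this yields
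\[
 \frac1{\Delta_{j+1}}-\frac1{\Delta_j}\ge\frac{\Delta_j-\Delta_{j+1}}{\Delta_j^2}\ge\frac\gamma{2r^2}.
\]
Summing over $j$ and using $\Delta_1\le\Delta_0$ gives $1/\Delta_{k+1}\ge1/\Delta_0+\gamma k/(2r^2)$, which is (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Fix a unit vector $u\in\R^{nd}$ and put
\[
 Q_t(w)=\frac2{t^2}\big(f(w+tu)-f(w)-t\langle\nabla f(w),u\rangle\big).
\]
By~\eqref{eq:smooth}, $|Q_t|\le\ell$. If $w$ is distinct, then for all small $t$ the identity is the only optimal matching between $w$ and $w+tu$, so $Q_t(w)\ge\lambda$ by~\eqref{eq:tangent}.

Let $Z$ be a standard Gaussian vector and let $f_s(w)=\E f(w+sZ)$ for $s>0$. By~\eqref{eq:smooth}, $f$ grows at most quadratically, so $f_s$ is $C^\infty$. Its gradient is $\E\nabla f(w+sZ)$. For every $w$, the configuration $w+sZ$ is almost surely distinct. Taylor's formula for $f_s$ and Fatou's lemma therefore give
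\[
 \langle\nabla^2f_s(w)u,u\rangle=\lim_{t\to0}\E\,Q_t(w+sZ)\in[\lambda,\ell].
\]
Thus the symmetric matrix $I-\gamma\nabla^2f_s(w)$ has its eigenvalues in $[1-\gamma\ell,\,1-\gamma\lambda]$. Since $\gamma(\lambda+\ell)\le2$, its norm is at most $1-\gamma\lambda$. Hence $w\mapsto w-\gamma\nabla f_s(w)$ is $(1-\gamma\lambda)$-Lipschitz. Finally let $s\to0$, noting that $\|\nabla f_s(w)-\nabla f(w)\|\le\ell s\,\E\|Z\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}(a)]
Let $p\in S$ be nearest to $w^{(0)}$. Since $\nabla f(p)=0$, inequality~\eqref{eq:smooth} and Lemma~\ref{lem:contract} give
\[
 \Delta_{k+1}\le\frac\ell2\|w^{(k+1)}-p\|^2\le\frac\ell2(1-\gamma\lambda)^{2k+2}D_0 .
\]
The second bound follows from $(1-\gamma\lambda)^2=1-\gamma\lambda(2-\gamma\lambda)\le1-\frac{2\lambda\ell\gamma}{\ell+\lambda}\le1$.
\end{proof}

\subsection{Lipschitz functions}

\begin{proof}[Proof of Theorem~\ref{thm:nonsmooth}]
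Rademacher's theorem states that a locally Lipschitz function on a Euclidean space is differentiable almost everywhere~\cite[Section 3.1]{evans}. Given the past, each new iterate has a density. Hence, almost surely, every iterate is distinct and is a point of differentiability of $f$, so it satisfies~\eqref{eq:star}. The steps up to index $m$ are square integrable, and $\|\zeta_k\|\le1$. Applying Lemma~\ref{lem:step} conditionally on the past gives
\begin{equation}\label{eq:recursion}
 2\gamma_k\E\Delta_k\le(1-\gamma_k\lambda)\E D_k-\E D_{k+1}+\gamma_k^2(L^2+1),\qquad 0\le k\le m.
\end{equation}

(a) Multiplying~\eqref{eq:recursion} by $k/(2\gamma_k)=\lambda k(k+1)/4$ gives
\[
 k\,\E\Delta_k\le\frac\lambda4\big((k-1)k\,\E D_k-k(k+1)\,\E D_{k+1}\big)+\frac{L^2+1}\lambda .
\]
The sum over $1\le k\le m$ telescopes, so $\sum_{k=1}^mk\,\E\Delta_k\le m(L^2+1)/\lambda$. Divide by $m(m+1)/2$.

(b) Summing~\eqref{eq:recursion} with $\lambda=0$ over $0\le k\le m$, and dropping $\Delta_0\ge0$, gives
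\[
 \frac2{\sqrt m}\sum_{k=1}^m\E\Delta_k\le D_0+\frac{m+1}m(L^2+1).
\]
The left side is at least $2\sqrt m\,\min_{1\le k\le m}\E\Delta_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Here $f(w)=L|w|$ and $\widehat w=0$. By induction, for $0\le k\le m$,
\[
 \sqrt m\,w^{(k)}=(-1)^k\frac L2-\sum_{j<k}\zeta_j .
\]
Indeed, the sum has absolute value at most $m<L/2$, so $w^{(k)}$ has sign $(-1)^k$ and $g_k=(-1)^kL$. It follows that $\E\Delta_k=(-1)^kL\,\E w^{(k)}=L^2/(2\sqrt m)$. On the other hand, $D_0+L+1\le L^2/4+L+1<L^2/2$, because $L\ge5$.
\end{proof}

\subsection{Approximation error}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Draw $w_1,\dots,w_n$ independently from a probability measure $\nu$. Expanding the square gives
\[
 \E\,\mathrm{MMD}_K^2(\mu_w,\nu)=\frac1n\Big(\int K(x,x)\,d\nu(x)-\iint K\,d\nu\,d\nu\Big)\le\frac Bn .
\]
So some $w$ has $\mathrm{MMD}_K(\mu_w,\nu)\le\sqrt{B/n}$, and then $F(\widehat\mu)\le F(\mu_w)\le F(\nu)+C\sqrt{B/n}$. Take the infimum over $\nu$.
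\end{proof}

\end{document}
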